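# Reusable Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what it costs to make actively labeled data useful to more than one hypothesis class. A single sample of $O(n)$ labels can serve any list of $M$ classes, giving a class with $2^d$ hypotheses and best error $\eta$ an excess error of $O\big(\eta\sqrt{d/n}+\sqrt{d(d+\ln M)}/n\big)$. The first term is the optimal rate for that class alone, so exponentially many classes can share a sample at the cost of a constant factor. The dependence on $M$ is optimal up to a factor $\sqrt{\ln(1/\eta)}$.

If the classes are not known beforehand, we let each request more labels when it arrives. Given a classifier of error $\eta$ and a pool of $T$ points, $O(\eta T\ln(1/\eta))$ labels in total then give any number of classes the guarantees of the fully labeled pool, up to a lower-order term. This total is also optimal.

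## 1. Introduction

A passively labeled dataset belongs to no particular model: any hypothesis class can later be trained on it with the usual guarantees. An active learner saves labels by tailoring its queries to one class. Since datasets tend to outlive the models they were collected for, it matters whether the savings carry over to other classes. This is the problem of *sample reusability*. Experiments show that they often do not, and that a successor model can do worse on actively chosen labels than on random ones (Baldridge and Osborne, 2004; Tomanek and Morik, 2011; Lowell et al., 2019).

Two lines of theory bear on the problem. The first is importance weighted active learning (Beygelzimer, Dasgupta and Langford, 2009), which queries each point with a known probability and so gives an unbiased loss estimate for every predictor. Its authors observed that the resulting datasets support later evaluations, and reusability was subsequently put forward as an advantage of the method (Beygelzimer et al., 2011). However, the variance is controlled only for the class that drives the sampling. For other classes the available bound is no better than that of a random sample of the same size. Van Tulder and Loog (2022) argued that universal reusability is impossible, because every active learner undersamples some region that another learner needs.

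The second line seeks the optimal label complexity for one class. Let the class have VC dimension $d$ and best error $\eta$. Passive learning reaches excess error $\epsilon$ with about $d\eta/\epsilon^2$ labels, and active learning needs $\Omega(d\eta^2/\epsilon^2)$ (Kääriäinen, 2006; Beygelzimer et al., 2009). Upper bounds long carried an extra factor such as the disagreement coefficient (Hanneke, 2007; Dasgupta et al., 2007). Hanneke (2025) removed it, obtaining $O(d\eta^2/\epsilon^2)$ plus a term that is at worst $\tilde O(d/\epsilon)$. To serve $M$ classes one could run his algorithm on their union, but the leading term can then grow to $(d+\ln M)\eta^2/\epsilon^2$. This loses to passive learning once $\ln M$ exceeds $d/\eta$.

### Reusable active learning

We show that the number of classes need not enter the leading term. One importance weighted sample of

$$
O\left(\frac{d\eta^2}{\epsilon^2}+\frac{\sqrt{d\,(d+\ln M)}}{\epsilon}\right)
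$$

labels suffices for each of $M$ classes of size $2^d$ (theorem 8). Each class receives one of its own hypotheses, and the sampler does not need to know $\eta$. The theorem extends to countably infinite lists, with the description length of a class in place of $\ln M$.

We also prove a nearly matching lower bound (theorem 10). For a budget of $n$ labels, the two results locate the limits of reuse. Up to $e^{\eta^2n}$ classes can share a sample with only a constant-factor change in their guarantees. For some lists of $e^{O(\eta n\ln(1/\eta))}$ classes, no sampler improves on the passive rate.

Next we remove the list altogether. Learning tasks, each with its own class and bounded loss, arrive one at a time and may request further labels from a shared pool of $T$ points. Given any classifier of error at most $\eta$, the expected number of labels *ever* requested is at most

$$
\eta T\,\big(2+\ln(1/\eta)\big),
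$$

however many tasks arrive (corollary 7). Every classification task gets the usual passive guarantee for $T$ labels, plus a term that decays as $1/T$ and grows as $\sqrt{\ln k}$ for the $k$th task. A second lower bound shows that the optimal total for $J$ tasks is $\Theta(\eta T\min\{J,\ln(1/\eta)\})$ (theorem 13).

Both upper bounds come from one algorithm. Every pair of hypotheses carries a weight, which grows when the estimate of their loss difference has high variance. The query probability is a weighted sum of disagreements. A potential argument charges the labels to the mistakes of the given classifier.

### Other related work

Our loss estimate is the difference estimator of survey sampling (Cassel et al., 1976), also known as augmented inverse probability weighting (Robins et al., 1994). It underlies prediction-powered and active inference (Angelopoulos et al., 2023; Zrnic and Candès, 2024). In the latter, queries are tuned to a chosen estimand. Sharing random numbers between samples is due to Brewer et al. (1972). Bethel (1989) and Cohen (2015) design samples for several objectives when the relevant variances or weights are known. Here the variances depend on unseen labels, and there can be exponentially more objectives than queries.

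Three earlier ideas are close to our sampling rule. Huang et al. (2015) choose query probabilities subject to a variance constraint for each hypothesis. Hanneke (2025) isolates regions of high variance and samples them more heavily. Castro et al. (2023) query according to the disagreement of exponentially weighted experts. Our use of one multiplicative weight per constraint follows online covering (Alon et al., 2003) and online multicalibration (Gupta et al., 2022).

## 2. Preliminaries

Let $D$ be a distribution on $X\times Y$. A *task* is a finite class $H$ of predictors on $X$ together with a loss $l$ taking values in $[0,1]$. Write $L(h)=\mathbf E\,l(h(x),y)$. Let $h^*$ minimize $L$ over $H$, and let $L^*=L(h^*)$. Each task has a weight $\pi>0$, and the weights of all tasks sum to at most $1$.

For an ordered pair $f=(h,h')$ of hypotheses from the same task, define

$$
a_f(x)=\sup_{y}\big(l(h(x),y)-l(h'(x),y)\big)^2,\qquad v(h,h')=\mathbf E\,a_f(x),\qquad \pi_f=\pi/|H|^2 .
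$$

Pairs from different tasks are regarded as distinct. For $0$–$1$ loss on any label space, $v(h,h')=\mathbf P[h(x)\ne h'(x)]$, and so

$$
v(h,h^*)\le K_l\,(L(h)+L^*) \tag{1}
$$

with $K_l=1$. For binary labels, Beygelzimer et al. (2009, section 5.3) prove (1) for any loss, with $K_l$ its *slope asymmetry*. Their version omits the square in $a_f$ and is therefore stronger.

The learner has a pool $(x_1,y_1),\dots,(x_T,y_T)$ whose labels are hidden until requested. We write $L_T$ and $v_T$ for the counterparts of $L$ and $v$ on the fully labeled pool. The learner also has a *guess* $g:X\to Y$, which may be any classifier. Put

$$
e_t=\mathbf 1(g(x_t)\ne y_t),\qquad \mathcal E=\sum_t e_t .
$$

Section 5.2 obtains a guess from a pilot sample.

Tasks arrive in batches $k=1,\dots,J$, each finite or countable. A batch must be answered before the next is disclosed. The case $J=1$ is a dataset that is labeled once and then frozen. The tasks and the guess do not depend on the learner's coins. When the pool is drawn from $D$, they do not depend on the pool either.

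We use two standard martingale bounds. Here $\mathbf E_t$ denotes expectation given everything before step $t$.

**Lemma 1.** *Let $X_1,\dots,X_T$ be an adapted sequence and $s>0$.*

*(a) Suppose $0\le X_t\le c$, and let $\mu=\sum_t\mathbf E_tX_t$. Each of the inequalities $\sum_tX_t\le2\mu+cs$ and $\mu\le2\sum_tX_t+2cs$ fails with probability at most $e^{-s}$.*

*(b) (Freedman, 1975.) Suppose $\mathbf E_tX_t=0$ and $|X_t|\le c$. For any constant $\sigma^2$,*

$$
\mathbf P\Big[\big|\textstyle\sum_tX_t\big|>\sqrt{2\sigma^2s}+\tfrac23cs\ \text{ and }\ \sum_t\mathbf E_tX_t^2\le\sigma^2\Big]\le2e^{-s}.
$$

For (a), note that $e^u\le1+2u$ and $e^{-u}\le1-u/2$ on $[0,1]$. Hence $\exp((\sum_t X_t-2\mu)/c)$ and $\exp((\mu/2-\sum_t X_t)/c)$ have mean at most $1$, and Markov's inequality applies.

## 3. The Shared Sampling Skeleton

Algorithm 1 makes one pass over the pool for each batch. Every point keeps a single random number across all passes, and its query probability can only rise. Thus a batch can use every label requested before it.

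> **Algorithm 1** (guess $g$, floor $\lambda\in(0,1/2]$)
>
> Draw $U_1,\dots,U_T$ independently and uniformly from $[0,1]$. Set $p_t^0=\lambda$ for all $t$.
>
> When batch $k$ arrives, for $t=1,\dots,T$:
>
> 1. Obtain $A_t^k\ge0$ from Algorithm 2 and set $p_t^k=\min\{1,\ p_t^{k-1}+A_t^k\}$.
> 2. Set $Q_t^k=\mathbf 1(U_t\le p_t^k)$. If $Q_t^k=1$ and $y_t$ is not yet known, request it.
>
> For each task $(H,l)$ in the batch, return an $\hat h\in H$ minimizing
> $$\hat L(h)=\frac1T\sum_{t=1}^T\Big[l(h(x_t),g(x_t))+\frac{Q_t^k}{p_t^k}\big(l(h(x_t),y_t)-l(h(x_t),g(x_t))\big)\Big].$$

The importance weights multiply only the correction to the guess. To see why, take two binary classifiers that disagree everywhere. With $n$ expected queries, the plain importance weighted estimate of their loss difference on the pool has variance

$$
T^{-2}\,\mathbf E\sum_t(1/p_t-1)\ge1/n-1/T,
$$

by Jensen's inequality. No choice of the $p_t$ then beats uniform sampling. With $\hat L$, only the mistakes of $g$ contribute variance.

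## 4. Setting the Query Probabilities: Variance Weighting

For a pair $f$ in batch $k$, the variance of the estimated loss difference is governed by

$$
V_f=\sum_{t=1}^Ta_f(x_t)\,e_t\,\frac{1-p_t^k}{p_t^k}.
$$

To match passive learning we want $V_f$ to be of order $\sum_ta_f(x_t)$. On a region where the guess errs at rate $\nu$, this calls for a query probability of about $\nu$, which costs one label per mistake. The difficulty is that the error rates are unknown and the regions overlap. Algorithm 2 lets each pair raise the probabilities on its own region whenever its observed variance is too high.

> **Algorithm 2** variance-weighting (batch $k$)
>
> Initialize $w_1(f)=\lambda^3T\pi_f$ for every pair $f$ in the batch. At position $t$:
>
> 1. Return $A_t^k=\sum_fw_t(f)\,a_f(x_t)$, summing over the pairs in the batch.
> 2. Once $Q_t^k$ is known, set $R_t^k=Q_t^k\,e_t\,(1-p_t^k)/(p_t^k)^2$ and
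> $$w_{t+1}(f)=w_t(f)\,\big(1-\lambda^2a_f(x_t)\big)\big(1+\lambda^2a_f(x_t)R_t^k\big).$$

A weight at most doubles in a step, so all the sums are finite.

Although the passes run one after another, we analyze them together, position by position. Fix the pool. By induction on $k$ and $t$, every $p_t^k$ and every $w_t(f)$ is a function of $U_1,\dots,U_{t-1}$. Conditioning on these variables gives

$$
\mathbf E_tQ_t^k=p_t^k,\qquad \mathbf E_tR_t^k=e_t(1-p_t^k)/p_t^k .
$$

Define

$$
\Lambda=\min\{J,\ \ln(1/\lambda)\},\qquad B=2\lambda T+\Lambda\mathcal E .
$$

The following inequality will bound both the variances and the number of labels.

**Lemma 2.** *Let $\Phi_t=\sum_fw_t(f)$, summed over the pairs of all batches, and let $G_t=\sum_k(p_t^k-p_t^{k-1})R_t^k$. Then*

$$
\lambda^{-2}\Phi_{T+1}+\sum_tp_t^J\ \le\ 2\lambda T+\sum_tG_t . \tag{2}
$$

*Moreover $0\le G_t\le1/\lambda-1$ and $\mathbf E_tG_t\le\Lambda e_t$. In particular, the left side of (2) has expectation at most $B$.*

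**Proof.** The update gives $w_{t+1}(f)-w_t(f)\le\lambda^2w_t(f)a_f(x_t)(R_t^k-1)$. Summing over pairs,

$$
\lambda^{-2}(\Phi_{t+1}-\Phi_t)\le\sum_kA_t^k(R_t^k-1).
$$

If $p_t^k<1$, then $A_t^k=p_t^k-p_t^{k-1}$. If $p_t^k=1$, then $R_t^k=0$ and $A_t^k\ge p_t^k-p_t^{k-1}$. In both cases

$$
A_t^k(R_t^k-1)\le(p_t^k-p_t^{k-1})(R_t^k-1).
$$

Hence $\lambda^{-2}(\Phi_{t+1}-\Phi_t)\le G_t-(p_t^J-\lambda)$. Summing over $t$ and using $\Phi_1\le\lambda^3T$ gives (2).

Since $\lambda=p_t^0\le\dots\le p_t^J\le1$,

$$
G_t\le\sum_k\frac{p_t^k-p_t^{k-1}}{(p_t^k)^2}\le\int_\lambda^1\frac{dp}{p^2}=\frac1\lambda-1,
\qquad
\mathbf E_tG_t\le e_t\sum_k\frac{p_t^k-p_t^{k-1}}{p_t^k}.
$$

The last sum is at most $\int_\lambda^1dp/p=\ln(1/\lambda)$. It is also at most $J$, because each term is at most $1$. ∎

### 4.1 A deviation bound

The next theorem compares the weighted sample with the fully labeled pool. Its first term does not depend on the other tasks.

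**Theorem 3.** *Fix any pool, any pair $f=(h,h')$ from any task, and $s>0$. Let $\kappa_f=\ln\big(B/(\lambda T\pi_f)\big)$. With probability at least $1-4e^{-s}$,*

$$
\big|\hat L(h)-\hat L(h')-L_T(h)+L_T(h')\big|\le5\sqrt{\frac{v_T(h,h')\,s}{T}}+\frac{7\sqrt{s(s+\kappa_f)}}{\lambda T}.
$$

The proof rests on a bound for $V_f$.

**Lemma 4.** *With probability at least $1-2e^{-s}$,*

$$
V_f\le\tfrac83\,T\,v_T(h,h')+2(\kappa_f+2s)/\lambda^2 .
$$

**Proof.** Drop the batch index and write $a_t=a_f(x_t)$. Let $u_t=\lambda^2a_te_t(1-p_t)/p_t^2$. This lies in $[0,1]$, and $\sum_tp_tu_t=\lambda^2V_f$. Let $\Pi=\prod_t(1+u_tQ_t)$. Since

$$
\mathbf E_t\frac1{1+u_tQ_t}=1-\frac{p_tu_t}{1+u_t}\le e^{-p_tu_t/2},
$$

the variable $e^{\lambda^2V_f/2}/\Pi$ has mean at most $1$. So, except with probability $e^{-s}$,

$$
\lambda^2V_f/2\le\ln\Pi+s .
$$

The update rule says that $w_{T+1}(f)/w_1(f)=\Pi\cdot\prod_t(1-\lambda^2a_t)$. As $-\ln(1-z)\le\frac43z$ for $z\in[0,1/4]$,

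$$
\ln\Pi\le\ln\frac{w_{T+1}(f)}{w_1(f)}+\tfrac43\lambda^2\,T\,v_T(h,h').
$$

By lemma 2, $\mathbf E\,w_{T+1}(f)\le\lambda^2B=e^{\kappa_f}w_1(f)$. The logarithm on the right is therefore at most $\kappa_f+s$, except with probability $e^{-s}$. Combining the three inequalities proves the lemma. ∎

**Proof of theorem 3.** Let $\Delta_t(y)=l(h(x_t),y)-l(h'(x_t),y)$ and $b_t=\Delta_t(y_t)-\Delta_t(g(x_t))$. The quantity to be bounded is $\frac1T|\sum_tX_t|$, where $X_t=(Q_t/p_t-1)b_t$. Since $b_t^2\le4a_te_t$,

$$
\mathbf E_tX_t=0,\qquad|X_t|\le2/\lambda,\qquad\sum_t\mathbf E_tX_t^2\le4V_f .
$$

Apply lemma 1(b) with $\sigma^2$ equal to four times the bound of lemma 4. With probability at least $1-4e^{-s}$,

$$
\Big|\sum_tX_t\Big|\le\sqrt{\tfrac{64}3\,T\,v_T(h,h')\,s}+\frac{4\sqrt{s(\kappa_f+2s)}}\lambda+\frac{4s}{3\lambda}.
$$

The claim follows because $\sqrt{64/3}<5$ and $4\sqrt2+4/3<7$. ∎

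### 4.2 A generalization bound for every task

**Corollary 5.** *Suppose the pool is drawn i.i.d. from $D$ and $\mathbf P[g(x)\ne y]\le2\lambda$. Fix a task $(H,l)$ of weight $\pi$ and $\delta\in(0,1)$. Let $s=\ln(8|H|/\delta)$ and $\kappa=\ln((2+2\Lambda)/\pi)$. With probability at least $1-\delta$,*

$$
L(\hat h)-L^*\le9\sqrt{\frac{v(\hat h,h^*)\,s}T}+\frac{18\sqrt{s(s+\kappa)}}{\lambda T}. \tag{3}
$$

*If (1) holds, then on the same event*

$$
L(\hat h)-L^*=O\left(\sqrt{\frac{K_lL^*s}T}+\frac{K_ls}T+\frac{\sqrt{s(s+\kappa)}}{\lambda T}\right). \tag{4}
$$

Since $v\le1$, inequality (3) applies to every bounded loss, including hinge loss on a bounded range. The first two terms of (4) are what Bernstein's inequality gives for passive learning from all $T$ labels.

**Proof.** By Markov's inequality, $\mathcal E\le2\lambda Te^s$ except with probability $e^{-s}$. In that case every pair of the task has

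$$
\kappa_f\le\kappa+2\ln|H|+s\le\kappa+3s .
$$

For each $h\in H$, write $v=v(h,h^*)$ and consider three events.

- The bound of theorem 3 holds for $(h,h^*)$. This fails with probability at most $4e^{-s}$.
- $v_T(h,h^*)\le2v+s/T$. By lemma 1(a), this fails with probability at most $e^{-s}$.
- $|L_T(h)-L_T(h^*)-L(h)+L^*|\le\sqrt{2vs/T}+4s/(3T)$. By lemma 1(b), this fails with probability at most $2e^{-s}$.

The total failure probability is at most $(7|H|+1)e^{-s}\le\delta$. Now take $h=\hat h$ and use $\hat L(\hat h)\le\hat L(h^*)$:

$$
L(\hat h)-L^*\le6\sqrt{\frac{2vs}T}+\frac{19s}{3T}+\frac{14\sqrt{s(s+\kappa)}}{\lambda T}.
$$

As $\lambda\le1/2$, this implies (3). For (4), let $\epsilon=L(\hat h)-L^*$. By (1),

$$
9\sqrt{vs/T}\le9\sqrt{2K_lL^*s/T}+\epsilon/2+81K_ls/(2T).
$$

Substitute this into (3) and rearrange. ∎

## 5. Label Complexity

We now count the labels requested over all batches.

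**Theorem 6.** *For every pool, guess and collection of tasks, the expected number of labels requested by Algorithm 1 is at most $B=2\lambda T+\Lambda\mathcal E$. With probability at least $1-\delta$, the number is at most $4B+(2/\lambda)\ln(2/\delta)$.*

**Proof.** The number of labels is $\sum_tQ_t^J$. Its mean is $\mathbf E\sum_tp_t^J$, which is at most $B$ by lemma 2. Let $s=\ln(2/\delta)$. By lemmas 1(a) and 2, with probability at least $1-\delta$,

$$
\sum_tQ_t^J\le2\sum_tp_t^J+s\qquad\text{and}\qquad\sum_tG_t\le2\Lambda\mathcal E+(1/\lambda-1)s .
$$

Together with (2), these give the second claim. ∎

### 5.1 Tasks that arrive one at a time

**Corollary 7.** *Suppose the pool is drawn i.i.d. from $D$ and the guess has error at most $\eta\in(0,1/2]$. Let each batch contain one task, give the $k$th task weight $1/(k(k+1))$, and set $\lambda=\eta$.*

*(a) For every $J$, the expected total number of labels requested for the first $J$ tasks is at most*

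$$
\eta T\,\big(2+\min\{J,\ \ln(1/\eta)\}\big).
$$

*(b) Let $(H,l)$ be the $k$th task and $s=\ln(8|H|/\delta)$. With probability at least $1-\delta$,*

$$
L(\hat h)-L^*=O\left(\sqrt{\frac{v(\hat h,h^*)\,s}T}+\frac{\sqrt{s(s+\ln k)}}{\eta T}\right).
$$

**Proof.** Part (a) is theorem 6 averaged over the pool. Later tasks do not affect the $k$th, so for (b) we may apply corollary 5 with $J=k$. Then $\kappa\le\ln(2k(k+1)^2)$. ∎

### 5.2 One sample for every class

Now suppose that the dataset must be labeled once and that no guess is supplied. Let $H_1,H_2,\dots$ be a finite or countable list of finite classes under $0$–$1$ loss, with weights $\pi_i$ summing to at most $1$. Fix $\delta\in(0,1/2)$ and an integer $n\ge\ln(8/\delta)$, and put

$$
\eta_i=\min_{h\in H_i}L(h),\qquad s_i=\ln(8|H_i|/\delta),\qquad c_i=s_i+\ln(1/\pi_i).
$$

> **Algorithm 3**
>
> 1. Label $n$ random points. For $h\in H_i$, let $u(i,h)$ be its error rate on them plus $c_i/n$.
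> 2. Let $(i_0,g)$ minimize $u$. Set $\lambda=\min\{1/2,\ u(i_0,g)\}$ and $T=\lceil n/\lambda\rceil$.
> 3. Run Algorithm 1 on $T$ fresh points, with the whole list as one batch.

The minimum in step 2 exists because only finitely many $c_i$ lie below any given level. Step 3 makes a single pass, so it can be run on a stream.

**Theorem 8.** *For every distribution $D$, Algorithm 3 has the following properties.*

*(a) With probability at least $1-\delta$, it requests $O(n)$ labels.*

*(b) For each $i$, with probability at least $1-2\delta$, the hypothesis $\hat h_i\in H_i$ that it returns satisfies*

$$
L(\hat h_i)-\eta_i=O\left(\eta_i\sqrt{\frac{s_i}n}+\frac{\sqrt{s_i\,(s_i+\ln(1/\pi_i))}}n\right).
$$

*The implied constants are absolute.*

For $M$ classes of size $2^d$, the weights $\pi_i=1/M$ give the bound stated in the introduction. One can also list every finite class that has a description in a fixed prefix-free language, giving weight $2^{-b}$ to a description of $b$ bits. Every class whose description has $O(s_i+\eta_i^2n)$ bits then gets, up to a constant, the bound it would get as the only class on the list.

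As with a passive sample, the confidence in (b) is per class. For a statement about all classes at once, corollary 5 can be applied with $\pi_i\delta$ in place of $\delta$.

**Proof.** Apply both parts of lemma 1(a) to the pilot sample, with $s=c_i$, for every $i$ and $h\in H_i$. The failure probabilities sum to at most $2\sum_i|H_i|e^{-c_i}\le\delta/4$. Outside this event,

$$
L(h)/2\le u(i,h)\le2L(h)+2c_i/n\qquad\text{for all }i\text{ and }h\in H_i .
$$

Consequently

$$
L(g)\le2\lambda\qquad\text{and}\qquad\lambda\le2\eta_i+2c_i/n\quad\text{for all }i. \tag{5}
$$

Condition on such a pilot sample. Note that $n\le\lambda T\le2n$ and $\Lambda\le1$.

(a) By lemma 1(a), $\mathcal E\le4\lambda T+\ln(4/\delta)$ except with probability $\delta/4$, and then $B\le13n$. Since $c_i\ge\ln(8/\delta)$ and $n\ge\ln(8/\delta)$, we have $1/\lambda\le2n/\ln(8/\delta)$. Theorem 6, with $\delta/2$ in place of $\delta$, bounds the number of labels in step 3 by $56n$.

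(b) Apply (4) with $K_l=1$, $s=s_i$ and $\kappa\le\ln(4/\pi_i)$. Its last two terms are $O(\sqrt{s_ic_i}/n)$. For its first term, (5) gives

$$
\frac{\eta_is_i}T\le\frac{\eta_is_i\lambda}n\le\frac{2\eta_i^2s_i}n+\frac{2s_ic_i}{n^2}.
$$

Taking square roots completes the proof. ∎

### 5.3 Classes of finite VC dimension

**Corollary 9.** *Suppose the labels are binary, $H_i$ has VC dimension $d_i<\infty$, and the sampler may inspect the unlabeled pool before querying it. Then the guarantees of theorem 8 can be achieved with $s_i=d_i\ln(2n)+\ln(8/\delta)$.*

**Proof.** We use the relative deviation bound of Vapnik and Chervonenkis (see Boucheron et al., 2005, theorem 5.1). For a family of sets of VC dimension $d$ and a sample of size $m$, with probability at least $1-\delta$, the empirical and true probabilities of every set in the family satisfy

$$
|\hat P-P|=O\big(\sqrt{Ps/m}+s/m\big),\qquad s=d\ln(2m+1)+\ln(8/\delta). \tag{6}
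$$

In step 1, multiply $u$ by a large enough absolute constant. Apply (6) to the error sets of each $H_i$, with $\pi_i\delta/4$ in place of $\delta$. This gives $L(g)\le2\lambda$ and $\lambda=O(\eta_i+c_i/n)$ in place of (5). Also $\lambda\ge1/n$, so $T\le n^2$.

In step 3, replace $H_i$ by one representative for each of its at most $(T+1)^{d_i}$ labelings of the pool. Theorems 3 and 6 concern a fixed pool, so they apply to these representatives. The union bound over them costs $O(s_i)$ in the exponent.

The second and third events in the proof of corollary 5 now follow, up to constants and for all $h\in H_i$, from (6) applied to the sets $\{h(x)\ne y=h^*(x)\}$ and $\{h(x)=y\ne h^*(x)\}$. Both families have VC dimension at most $d_i$. The two probabilities have difference $L(h)-L(h^*)$ and sum $v(h,h^*)$. If the best error is not attained, take $h^*$ within $1/n$ of the infimum. The rest of the argument is unchanged. ∎

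## 6. Lower Bounds on Label Complexity

In this section the sampler knows the marginal distribution and may adaptively query any $n$ points. Labels are binary and are a deterministic function of $x$. The model therefore includes streams and pools of any size, and we may assume that no point is queried twice.

We use Assouad's method (see Tsybakov, 2009). Let $b$ be a uniformly random sign vector, and let $P_b$ be the law of the learner's observations given $b$. Let $I_j$ be the average over $b$ of $\mathrm{KL}(P_b\|P_{b'})$, where $b'$ is $b$ with coordinate $j$ flipped. By the inequalities of Pinsker and Jensen, any estimate $\hat b_j$ satisfies

$$
\mathbf P[\hat b_j=b_j]\le\tfrac12+\sqrt{I_j/8}. \tag{7}
$$

We also use the fact that the divergence between coins of bias $u$ and $u'$ is at most $(u-u')^2/(u'(1-u'))$.

### 6.1 The price of a long list

**Theorem 10.** *Let $0<\eta\le1/2$, and let $d,r,n$ be integers with $1\le d\le r\le\eta n$. There is a list of $e^{O(r\ln(1/\eta))}$ classes, each of size $2^d$, with the following property. Take any sampler that knows the list and makes at most $n$ queries, and any rule that maps its transcript and a class on the list to a classifier $\hat h$. Then there are a class on the list and a distribution for which $L^*\le\eta$ and, with probability at least $1/4$,*

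$$
L(\hat h)-L^*=\Omega\left(\eta\sqrt{\frac dn}+\frac{\sqrt{dr}}n\right).
$$

The classifier need not belong to the class. Throughout this range of $r$, the bound matches theorem 8 up to a constant in the first term and a factor $O(\sqrt{\ln(1/\eta)})$ in the second. At $r=\lfloor\eta n\rfloor$ it equals the passive rate $\sqrt{d\eta/n}$. The first term is the lower bound of Beygelzimer et al. (2009). We obtain the second by hiding the noisy region from the sampler.

Let $X=[d]\times[N]\times[q]$ carry the uniform distribution, and write $j(x)$ for the first coordinate of $x$. A *transversal* $A\subset X$ contains exactly one point for each value of the first two coordinates, so it has mass $1/q$. Its class is $H_A=\{h_{A,b}:b\in\{\pm1\}^d\}$, where $h_{A,b}(x)$ equals $b_{j(x)}$ on $A$ and $-1$ elsewhere.

To generate labels, draw $b$ uniformly, and then draw independent signs $\xi_x$ with $\mathbf P[\xi_x=b_{j(x)}]=\frac12+\gamma$. The label of $x$ is $\xi_x$ if $x\in A$, and $-1$ otherwise. The constant classifier $-1$ lies in $H_A$, so $L^*\le1/q$.

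The first lemma shows that many queries must land in $A$.

**Lemma 11.** *Let $m\ge d$, $\gamma=\frac1{15}\sqrt{d/m}$ and $N=10^7m^2$. Any learner that knows $A$ and queries at most $m$ of its points has, with probability at least $0.29$,*

$$
L(\hat h)-L(h_{A,b})\ge\gamma/(10q).
$$

**Proof.** Let $m_j$ count the queried points of $A$ with $j(x)=j$. By the chain rule, $I_j\le17\gamma^2\,\mathbf Em_j$. Let $W=|A|=dN$ and

$$
F=\{x\in A:\hat h(x)\ne b_{j(x)}\}.
$$

Applying (7) to each $\hat h(x)$, and then Jensen's inequality,

$$
\frac{\mathbf E|F|}W\ge\frac12-\sqrt{\frac{17\gamma^2m}{8d}}\ge0.4 .
$$

Thus $|F|\ge W/10$ with probability at least $1/3$.

Since $h_{A,b}$ is correct outside $A$,

$$
qW\big(L(\hat h)-L(h_{A,b})\big)\ge\sum_{x\in F}b_{j(x)}\xi_x .
$$

Condition on $b$ and on the learner's observations and coins, which fixes $F$. At most $m$ terms of the sum come from queried points. The others are independent signs of mean $2\gamma$. By Chebyshev's inequality, the sum is at least $2\gamma|F|-2m-5\sqrt W$, except with probability $1/25$.

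The choice of $N$ ensures that $2m+5\sqrt W\le\gamma W/10$. The sum is therefore at least $\gamma W/10$ with probability at least $1/3-1/25>0.29$. ∎

The second lemma shows that a list of moderate length can hide $A$.

**Lemma 12.** *Let $1\le r\le n$ and $q\ge210n/r$. There is a list of $M=\lceil q^r(1+r\ln|X|)\rceil$ transversals with the following property. If $A$ is drawn uniformly from the list, independently of $b$ and $\xi$, then any sampler making at most $n$ queries hits $A$ at least $r$ times with probability at most $1/25$.*

**Proof.** A uniformly random transversal contains a given set of $r$ points with probability at most $q^{-r}$. Draw $M$ transversals independently, and apply lemma 1(a) with $s=1+r\ln|X|$ to each of the at most $|X|^r$ such sets. With positive probability, every set of $r$ points lies in at most $2Mq^{-r}+s\le3Mq^{-r}$ of the transversals. Fix such a list.

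Now fix $\xi$ and the sampler's coins. Its run is determined by which of its queries land in $A$. Hence each of the $\binom nr$ possibilities for the times of the first $r$ hits determines $r$ specific points, all of which must lie in $A$. The probability of at least $r$ hits is at most

$$
3\binom nrq^{-r}\le3\Big(\frac{en}{qr}\Big)^r\le\frac{3e}{210}<\frac1{25}.\qquad∎
$$

**Proof of theorem 10.** If $r\le\eta^2n$, the first term of the bound is the larger. Use a single transversal, with $q=\lceil1/\eta\rceil$ and $m=n$. Lemma 11 gives excess error at least $\frac1{300}\eta\sqrt{d/n}$ with probability at least $0.29$.

If $r>\eta^2n$, the second term is the larger. Take $q=\lceil210n/r\rceil$ and $m=r$, and use the list of lemma 12. Then $1/\eta\le q\le211/\eta^2$ and $|X|\le10^7r^3q$. So $L^*\le\eta$ and $\ln M=O(r\ln(1/\eta))$.

Consider a learner that knows $A$, simulates the given procedure, and stops with an arbitrary output just before an $r$th hit. Lemma 11 applies to this learner. By lemma 12, its output differs from that of the given procedure with probability at most $1/25$. So, with probability at least $1/4$, the given procedure has excess error at least

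$$
\frac\gamma{10q}\ge\frac{\sqrt{dr}}{150\cdot211\,n}.
$$

In both cases, averaging yields a fixed $A$ and a fixed labeling for which the bound holds with probability at least $1/4$. ∎

### 6.2 The price of not knowing the list

When all tasks are known in advance, theorem 6 charges one label for each mistake of the guess. When they arrive one at a time, it charges up to $\ln(1/\eta)$. This increase is necessary even if each task only compares two classifiers.

**Theorem 13.** *Let $C\ge1$, $0<\eta\le1/2$, $1\le J\le\log_2(1/\eta)$ and $T\ge200C^2/\eta^2$. Consider a scheme that is given a guess of error at most $\eta$ and then $J$ tasks, one at a time. Each task consists of two classifiers that disagree with some probability $v\ge\eta$. Suppose the scheme never requests more than $n$ labels in total, and that for each task it returns, with probability at least $3/4$, one of the two classifiers with excess error at most $C\sqrt{v/T}$. Then*

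$$
n\ge\frac{J\eta T}{200\,C^2}.
$$

Conversely, run the scheme of corollary 7 with $\delta=1/8$, and halt it at eight times the label bound in part (a). It meets this requirement with an absolute constant $C$ whenever $T\ge\ln(2J)/\eta^3$. Additional tasks cannot make the problem easier. So, for this $C$, every $J$ and all large $T$, the optimal number of labels is

$$
\Theta\big(\eta T\min\{J,\ \ln(1/\eta)\}\big).
$$

**Proof.** We make each task reveal a little more about where the guess errs. Put

$$
\alpha_k=2^{1-k},\qquad\nu=\frac\eta{2\alpha_J}\le\frac14,\qquad\gamma_k=\frac{2C}\eta\sqrt{\frac{\alpha_k}T}.
$$

The condition on $T$ gives $\sum_k\gamma_k\le1/2$.

Let $X=[N]$ carry the uniform distribution, let $g\equiv-1$, and draw $b\in\{\pm1\}^J$ uniformly. Each point $x$ independently receives the following data.

- A depth $\tau(x)\in\{1,\dots,J\}$, with $\mathbf P[\tau(x)\ge k]=\alpha_k$.
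- Independent uniform signs $\sigma_1(x),\dots,\sigma_J(x)$.
- A label. It is $-1$ if $\tau(x)<J$. If $\tau(x)=J$, it is $+1$ with probability $\nu\big(1+\sum_k\gamma_kb_k\sigma_k(x)\big)$, and $-1$ otherwise.

Task $k$ is $\{h_k^+,h_k^-\}$, where $h_k^\pm(x)$ equals $\pm\sigma_k(x)$ if $\tau(x)\ge k$, and $-1$ otherwise.

As $N\to\infty$, the law of large numbers gives

$$
L(g)\to\frac\eta2,\qquad v(h_k^+,h_k^-)\to\alpha_k\ge2\eta,\qquad b_k\big(L(h_k^-)-L(h_k^+)\big)\to\eta\gamma_k=2C\sqrt{\frac{\alpha_k}T}.
$$

Take $N$ so large that, with probability at least $0.95$, the instance meets the hypotheses of the theorem and $h_k^{b_k}$ is the only acceptable answer to task $k$, for all $k$. The scheme then identifies $b_k$ by the end of task $k$ with probability at least $0.7$. By (7), its observations up to that time have $I_k\ge0.32$.

To bound $I_k$ from above, we give the scheme extra information. At the start of task $j$, reveal $\sigma_j(x)$ and whether $\tau(x)\ge j$, for every $x$. When a point is queried, reveal all its data. Given $b$ and the observations so far, the unqueried points are independent, each with its prior law conditioned on what has been revealed about it. In particular, the conditional law of newly revealed depths and signs does not depend on $b$.

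A point queried during task $j$ has depth $J$ with conditional probability at most $\alpha_J/\alpha_j$. Only in that case does its label depend on $b$. Its bias then lies in $[\nu/2,3\nu/2]$ and changes by $2\nu\gamma_k$ when $b_k$ is flipped. So it contributes divergence at most $16\nu\gamma_k^2$.

Let $n_j$ be the number of queries made during task $j$. The chain rule gives

$$
0.32\le I_k\le\sum_{j\le k}\frac{\alpha_J}{\alpha_j}\,16\nu\gamma_k^2\,\mathbf En_j=\frac{32C^2}{\eta T}\sum_{j\le k}2^{j-k}\,\mathbf En_j .
$$

Summing over $k$ yields $J\eta T/(100C^2)\le2\sum_j\mathbf En_j\le2n$. ∎

## 7. Implementing the Scheme

Between batches, the scheme stores only $U_t$ and the current $p_t$ for each point, along with the labels already requested. Earlier tasks and their weights can be discarded. For a fixed finite label set, a new task $(H,l)$ takes $O(T|H|^2)$ operations, regardless of how many tasks came before. A user of the frozen dataset of section 5.2 needs only the pool, the guesses, the probabilities and the requested labels. The rest of the list is not needed.

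For binary $0$–$1$ loss, minimizing $\hat L$ is an ordinary weighted classification problem. A queried point on which the guess is wrong gets its true label and weight $2/p_t-1$. Every other point gets the label $g(x_t)$ and weight $1$. Because $l(z,1)+l(z,-1)=1$, this weighted loss differs from $T\hat L(h)$ by a constant that does not depend on $h$.

Tasks are sometimes chosen in the light of earlier answers. Suppose the sequence that occurs is always one of $2^b$ sequences fixed in advance. The run then coincides with one of $2^b$ runs covered by our analysis. By a union bound, the high-probability statements remain valid with $\delta2^{-b}$ in place of $\delta$, as they would for a passive sample.

## 8. Conclusion

The savings of agnostic active learning do not require committing to a hypothesis class. One sample can serve exponentially many classes at the optimal leading rate of each. A sample that can be extended serves an unlimited sequence of tasks for a bounded number of labels. The obstacle described by van Tulder and Loog does arise, but at the level of worst-case rates it takes a list exponentially long in the label budget.

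Three gaps remain. Theorems 8 and 10 differ by a factor $\sqrt{\ln(1/\eta)}$ in the second term. For infinite VC classes, corollary 9 has a factor $\ln n$ that the single-class bound of Hanneke (2025) avoids in its leading term. Finally, Algorithm 2 enumerates pairs of hypotheses, so for large classes or long lists our results bound labels but do not give efficient algorithms.
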